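# Dimension gaps for optimal gradient descent schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, in every dimension, the least worst-case error that three prescribed nonnegative gradient steps can guarantee on smooth convex functions. With unit smoothness and unit initial distance, the value on the line is given by an explicit equation and is approximately $0.041156$. In every dimension $d\ge2$ it equals $(3-2\sqrt2)/4\approx0.042893$. The known separation between the line and the plane therefore persists when the schedule is optimized in each dimension. For every horizon $N\ge11$, we also construct a cube of positive schedules, of radius $1/4$, on which the scalar error is at most $5N^{-p}$ with $p=1.3063\ldots$. Together with the lower bound of Jeong and Hong, this separates the optimal values in dimensions $1$ and $N+1$ by a factor $\Omega(N^{0.034})$. Both scalar upper bounds come from tracking the sign changes of the iterates.

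## 1 Introduction

Write $\mathcal F_d$ for the convex functions on $\mathbf R^d$ that have a 1-Lipschitz gradient and attain their minimum. A schedule $h\in[0,\infty)^N$ generates the iterates

$$x_k=x_{k-1}-h_k\nabla f(x_{k-1}),\qquad k=1,\dots,N.$$

Its worst case in dimension $d$, and the optimal value over schedules, are

$$W_{N,d}(h)=\sup\{f(x_N)-f(x_\star): f\in\mathcal F_d,\ x_\star\in\operatorname{argmin}f,\ \|x_0-x_\star\|\le1\},$$

$$V_{N,d}=\inf_{h\in[0,\infty)^N}W_{N,d}(h).$$

Both are nondecreasing in $d$. We abbreviate $W_d=W_{3,d}$. Bell [1] proved that $W_1(h)<W_2(h)$ on the cube of radius $1/59$ about

$$\bar h=\left(\tfrac95,\tfrac{249}{100},\tfrac{123}{100}\right).$$

That result leaves open whether another schedule can remove the disadvantage of the plane. We show that no nonnegative three-step schedule can.

The two main theorems concern optimal values. Theorem 6 computes $V_{3,d}$ for every $d$:

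$$V_{3,1}\approx0.041156\ <\ V_{3,2}=V_{3,3}=\cdots=\frac{3-2\sqrt2}{4}.$$

The same estimates enlarge the radius of Bell's cube to $1/16$ (Corollary 7). Theorem 9 treats long horizons. For $N\ge11$ it gives

$$V_{N,1}\le5N^{-p},\qquad p=\frac{\log(15/8)}{\log\varphi}=1.3063\ldots,\qquad \varphi=\frac{1+\sqrt5}2,$$

whereas the optimal exponent in unrestricted dimension is $p_{\rm sil}=\log_2(1+\sqrt2)=1.2715\ldots$. This polynomial gap compares dimensions $1$ and $N+1$. We do not prove it for the plane, and we do not claim that $p$ is optimal.

Worst cases in unrestricted dimension can be computed by performance estimation [2, 3]. Daccache and Eloi studied them numerically for short schedules [4, 5]. Das Gupta, Van Parys, and Ryu found the unrestricted three-step optimum by numerical branch and bound [6]. Grimmer, Shu, and Wang proved the corresponding upper bound [7], which we use. Bell's computer enumeration gave $V_{3,1}\le1250000/30372173$, at a rational schedule very close to the optimizer identified below [1, Proposition 3].

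For long horizons, Altschuler and Parrilo attained the exponent $p_{\rm sil}$ by joining shorter schedules around a long step [8]. Our recursion follows this idea and its extension in [7]. After work of Ma and Chen [9], Jung, Cho, and Yun [10], and Ye and Liu [11], Jeong and Hong proved a lower bound of matching order in unrestricted dimension [12]. Products of ratios between long steps and the intervening step sums appear in the lower bounds of [10, 11]. We use such products as upper bounds and sharpen them on the line. For separable strongly convex functions, random steps give full acceleration [13], and that paper lists the silver rate as the best deterministic guarantee. Corollary 11 improves this guarantee.

## 2 Scalar and planar instances

In Sections 2–4 we write

$$h=(1+a,\,1+b,\,1+c),\qquad a,b,c\ge-1,\qquad \sigma=a+b+c.$$

The scalar instances are asymmetric versions of the Huber functions of [2]. For $\alpha,\beta\in(0,\infty]$, let $f(0)=0$ and $f'(x)=\min\{\alpha,\max\{x,-\beta\}\}$. Each row below is labeled by the set $S$ of steps that change the sign of the iterate.

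| $S$ | $\alpha$ | $\beta$ | $q_S$ |
|---|---|---|---|
| $\varnothing$ | $1/(7+2\sigma)$ | $\infty$ | $1/(7+2\sigma)$ |
| $\{1\}$ | $\infty$ | $a/(5+2b+2c)$ | $a^2/(5+2b+2c)$ |
| $\{2\}$ | $1/(2+a)$ | $b\alpha/(3+2c)$ | $b^2/[(2+a)^2(3+2c)]$ |
| $\{3\}$ | $1/(3+a+b)$ | $\infty$ | $c^2/(3+a+b)^2$ |
| $\{1,3\}$ | $\infty$ | $a/(2+b)$ | $a^2c^2/(2+b)^2$ |
| $\{2,3\}$ | $1/(2+a)$ | $\infty$ | $b^2c^2/(2+a)^2$ |
| $\{1,2,3\}$ | $\infty$ | $\infty$ | $a^2b^2c^2$ |

**Lemma 1 (Scalar instances).** *Let $S$ be a set in the table, and suppose $h_i>1$ for all $i\in S$. Then $2W_1(h)\ge q_S$, except when $S=\{2,3\}$ and $bc>1$. In that case $2W_1(h)\ge1/(2+a)^2$.*

*Proof.* Start at $x_0=1$. Suppose an iterate has modulus $D$ and the next steps sum to $\ell$.

If the slope on its side is capped at $D/(1+\ell)$, these steps end exactly at the breakpoint. A further step $h_i>1$ then lands on the other side, at modulus $(h_i-1)D/(1+\ell)$. If the cap is $D/(1+2\ell)$, the steps remain on the affine piece and end with $2f=D^2/(1+2\ell)$. On an uncapped side, a step multiplies the iterate by $1-h_i$.

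These rules give $2f(x_3)=q_S$ in every row other than $\{2,3\}$. In that row $x_3=bc\,\alpha$, so $2f(x_3)\ge\alpha^2\min\{1,bc\}^2$. $\square$

The set $\{1,2\}$ is absent from the table. After two sign changes, a scalar trajectory returns to the half-line where the first step has already constrained the derivative. In the plane it can leave in a new direction. Put

$$E(a)=\frac{1+2a^2}{(2+a)^2+2}.$$

**Lemma 2 (A planar instance).** *If $b>0$ and*

$$\frac{b}{3+2c}\ge\frac{2a-1}{1+2a^2},\tag{1}$$

*then $2W_2(h)\ge b^2E(a)/(3+2c)$.*

*Proof.* Set $\tau=b/(3+2c)$ and

$$g_0=(1,\sqrt2),\qquad g_1=(1,-\sqrt2\,a),\qquad g_2=-\tau g_1,\qquad K=\operatorname{conv}\{0,g_0,g_1,g_2\}.$$

Define

$$f(x)=\max_{g\in K}\left\{\langle g,x\rangle-\tfrac12\|g\|^2\right\}.$$

This is the Moreau envelope of a support function; similar envelopes are used in [9, 11]. It is convex, has minimum $f(0)=0$, and its gradient is the projection onto $K$. Hence $f\in\mathcal F_2$.

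Start at $x_0=(2+a,\sqrt2)=g_0+(1+a,0)$. Since $g_0$ maximizes the first coordinate over $K$, we have $\nabla f(x_0)=g_0$. Thus $x_1=g_1\in K$, and $x_2=-bg_1$.

Condition (1) says that $\langle-g_1,g_0\rangle\le\langle-g_1,g_2\rangle$. Therefore $g_2$ maximizes $\langle-g_1,\cdot\rangle$ over $K$, and $\nabla f(-sg_1)=g_2$ for every $s\ge\tau$. Since $b\ge\tau$ and $2+c\ge1$, it follows that

$$x_3=-(2+c)\tau g_1,\qquad 2f(x_3)=(3+2c)\tau^2\|g_1\|^2=\frac{b^2(1+2a^2)}{3+2c}.$$

Rescaling to unit initial distance divides this value by $\|x_0\|^2=(2+a)^2+2$. $\square$

## 3 Exact scalar values

### 3.1 Runs and crossings

Let $f\in\mathcal F_1$, with minimizer $0$ and $f(0)=0$. By rescaling and reflection, it suffices to take $x_0=1$. A trajectory that meets a stationary point has terminal error zero, so we assume that this does not happen. Then $x_k$ and $f'(x_k)$ have the same sign. On each half-line, both $|f'(x)|$ and $|x|-|f'(x)|$ are nonnegative and nondecreasing in $|x|$.

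Call a step a *crossing* if it changes the sign of the iterate. A step of size at most one is never a crossing. The crossings divide the iterates into *runs*. Along a run, $|x_k|$ and $|f'(x_k)|$ are nonincreasing.

**Lemma 3 (A scalar upper bound).** *If $a,b,c>0$ and $b(1+a)\ge1+c$, then*

$$2W_1(h)\le\max\left\{\max_S q_S,\ \frac1{1+2c}\left(\frac{ab}{1+b+ab}\right)^2,\ (ab-1-c)_+^2\right\},\tag{2}$$

*where $S$ ranges over the seven sets in the table.*

*Proof.* Write $\gamma_k=|f'(x_k)|$ and $w_k=|x_k|-\gamma_k$. Consider a run that starts at modulus $D$, has internal steps summing to $\ell$, and ends at $x_k$. Every derivative in the run has modulus at least $\gamma_k$, so

$$w_k+(1+\ell)\gamma_k\le D.\tag{3}$$

If a crossing follows, the next run starts at modulus

$$(h_{k+1}-1)\gamma_k-w_k\le\frac{(h_{k+1}-1)D}{1+\ell}.$$

If $k=3$, the standard inequality $f(x)\le xf'(x)-f'(x)^2/2$ (see [3]) and (3) give

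$$2f(x_3)\le2\gamma_3w_3+\gamma_3^2\le2\gamma_3D-(1+2\ell)\gamma_3^2\le\frac{D^2}{1+2\ell}.\tag{4}$$

Multiplying these estimates gives $2f(x_3)\le q_S$ whenever the set of crossings is a set $S$ in the table.

It remains to treat the crossing set $\{1,2\}$. Here $x_2,x_3>0$ and

$$x_2\le b|x_1|=ab-b(1+a)w_0.\tag{5}$$

Suppose $x_2\le1$. Then $w_2\le w_0$, and (5) with $w_2\le x_2$ gives $w_2\le ab/(1+b+ab)$. Also $x_3=w_2-c\gamma_2$ and $\gamma_3\le\gamma_2$, so $w_3+(1+c)\gamma_3\le w_2$. The calculation (4), with $D=w_2$ and $\ell=c$, gives the second term of (2).

Suppose $x_2>1$. Then $\gamma_2\ge\gamma_0=1-w_0$, and

$$x_3\le ab-b(1+a)w_0-(1+c)(1-w_0)\le ab-1-c.$$

Since $2f(x_3)\le x_3^2$, this gives the third term. $\square$

### 3.2 A schedule that balances four instances

For $t\in[0.835,0.836]$, let $b(t)>c(t)$ be the roots of

$$z^2-\left(\frac{t^2}{1-t}-\frac52\right)z+\frac1t\sqrt{\frac{1-t}2}=0.$$

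Their sum increases with $t$ and their product decreases. Thus $b(t)$ increases and $c(t)$ decreases. Put $G(t)=t(2+t)\,c(t)\sqrt{3+2c(t)}$. The endpoint values are as follows.

| $t$ | $b(t)$ | $c(t)$ | $G(t)$ |
|---|---|---|---|
| $0.835$ | $1.4956\ldots$ | $0.2299\ldots$ | $1.012\ldots$ |
| $0.836$ | $1.5389\ldots$ | $0.2225\ldots$ | $0.979\ldots$ |

By continuity there is a point $a_\circ$ in this interval with $G(a_\circ)=1$. Set

$$b_\circ=b(a_\circ),\qquad c_\circ=c(a_\circ),\qquad r_\circ=\sqrt{(1-a_\circ)/2},\qquad h^\circ=(1+a_\circ,1+b_\circ,1+c_\circ).$$

Numerically, $h^\circ\approx(1.83538,\,2.51190,\,1.22716)$.

**Proposition 4 (An exact scalar value).** *At $h^\circ$,*

$$q_\varnothing=q_{\{1\}}=q_{\{2\}}=q_{\{1,2,3\}}=r_\circ^2,\tag{6}$$

*and $W_1(h^\circ)=r_\circ^2/2=(1-a_\circ)/4$.*

*Proof.* The product of the roots gives $a_\circ b_\circ c_\circ=r_\circ$. Their sum gives $5+2b_\circ+2c_\circ=a_\circ^2/r_\circ^2$. Adding $2+2a_\circ$ yields $7+2\sigma=1/r_\circ^2$. Finally, $G(a_\circ)=1$ gives

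$$b_\circ=\frac{r_\circ}{a_\circ c_\circ}=r_\circ(2+a_\circ)\sqrt{3+2c_\circ}.$$

This proves (6).

We have $r_\circ^2\ge0.082$, $1.49<b_\circ<1.54$, and $0.222<c_\circ<0.231$. Hence Lemma 3 applies, and the other three values $q_S$ are below $0.02$. The last two terms of (2) are below $0.337^2/1.444<0.079$ and $0.07^2$, respectively. Thus $2W_1(h^\circ)\le r_\circ^2$, and Lemma 1 gives equality. $\square$

## 4 Optimal three-step values in every dimension

Set

$$\theta=\sqrt2-1,\qquad r=1-\frac1{\sqrt2}=0.29289\ldots,\qquad \sigma_*=2\sqrt2-\frac12=2.32842\ldots.$$

Then $r^2=0.085786\ldots$, and

$$\frac{r^2}2=\frac{3-2\sqrt2}4,\qquad r^2=\frac1{7+2\sigma_*}=\frac{\theta^2}2,\qquad 2+\theta=\frac1\theta,\qquad \frac r\theta=\frac1{\sqrt2}.$$

We first locate all schedules whose scalar worst case is below $r^2/2$.

**Lemma 5 (Localization).** *If $2W_1(h)<r^2$, then*

$$\sigma>\sigma_*,\qquad \theta<a<0.9,\qquad b>0,\qquad c<\tfrac12.$$

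*Proof.* Lemma 1 with $S=\varnothing$ gives $\sigma>\sigma_*$. If $b,c>0$, it also gives $bc<r(2+a)$. Indeed, its exceptional case $bc>1$ would force $a>1/r-2=\sqrt2$, and then $q_{\{1,2,3\}}>r^2$.

Suppose $c\ge1/2$. We claim that

$$a+b<\theta+\frac1{\sqrt2\,c}.\tag{7}$$

This is clear if $a,b\le0$. Otherwise the rows $\{1,3\}$ and $\{2,3\}$ give

$$\max\{a,b\}<\frac rc\,(2+\min\{a,b\}),$$

which proves (7) when $\min\{a,b\}\le\theta$. When $a,b>\theta$, the inequalities $(a-\theta)(b-\theta)>0$ and $abc<r$ give $a+b<\theta+ab/\theta<\theta+r/(\theta c)$. This is again (7).

Combining (7) with $\sigma>\sigma_*$ gives $(c-\frac12)(c-\sqrt2)>0$, so $c>\sqrt2$. Now (7) gives $a+b<1$, and the row $\{3\}$ gives $c<4r<\sqrt2$. This contradiction proves $c<1/2$.

The row $\{2\}$ now gives $b<2r(2+a)$, a bound that is trivial if $b\le0$. If $a\le\theta$, then $\sigma<\theta+\sqrt2+\frac12=\sigma_*$. Hence $a>\theta$. The row $\{1\}$ gives

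$$a^2<r^2\bigl(6+4r(2+a)\bigr)<0.717+0.101a,$$

so $a<0.9$. Finally, $b>\sigma_*-1.4>0$. $\square$

**Theorem 6 (The optimal three-step values).** *Over nonnegative three-step schedules,*

$$V_{3,1}=\frac{1-a_\circ}4\approx0.041156,\qquad V_{3,d}=\frac{3-2\sqrt2}4\approx0.042893\quad(d\ge2).$$

*In particular, $V_{3,1}\le0.04125<V_{3,2}$. The first value is attained by $h^\circ$ and the second by $(\sqrt2,\,1+\sqrt2,\,3/2)$.*

*Proof.* Proposition 4 gives the scalar upper bound. Grimmer, Shu, and Wang [7] proved that the schedule $(\sqrt2,1+\sqrt2,3/2)$ satisfies

$$f(x_3)-f(x_\star)\le\frac{\|x_0-x_\star\|^2}{12+8\sqrt2}=\frac{r^2}{2}\,\|x_0-x_\star\|^2$$

for every $d$ and every $f\in\mathcal F_d$. It remains to prove the lower bounds in dimensions one and two. Both use the implication

$$0<L\le c<M,\quad b+c>L+M\quad\Longrightarrow\quad bc>LM,\tag{8}$$

which follows from $c(L+M-c)=LM+(c-L)(M-c)$.

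*The line.* Suppose $2W_1(h)<r_\circ^2$. Since $r_\circ<r$, Lemma 5 applies. Put $\delta=|a-a_\circ|$. We compare the instances in (6) with their values at $h^\circ$.

First let $a\le a_\circ$. The row $\varnothing$ gives $b+c>b_\circ+c_\circ+\delta$. If $c\le c_\circ+\delta$, then

$$(2+a)^2(3+2c)\le(2+a_\circ-\delta)^2(3+2c_\circ+2\delta)\le(2+a_\circ)^2(3+2c_\circ).$$

The last step holds because the middle expression decreases in $\delta$, as $2+a_\circ<3$. The row $\{2\}$ then gives $b<b_\circ$, a contradiction. If $c>c_\circ+\delta$, then (8) and $a>\theta>c_\circ$ give

$$abc>(a_\circ-\delta)(c_\circ+\delta)\,b_\circ\ge a_\circ b_\circ c_\circ=r_\circ,$$

contrary to the row $\{1,2,3\}$.

Next let $a>a_\circ$. The row $\{1\}$ gives

$$b+c>b_\circ+c_\circ+\frac{a^2-a_\circ^2}{2r_\circ^2}>b_\circ+c_\circ+\delta.$$

If $c\le c_\circ$, the row $\{2\}$ gives $b<b_\circ(2+a)/(2+a_\circ)<b_\circ+\delta$, a contradiction. If $c>c_\circ$, then (8) gives $abc>r_\circ$, which is also impossible. This proves the scalar value.

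*The plane.* Suppose $2W_2(h)<r^2$. Then $2W_1(h)<r^2$, so Lemma 5 applies. Define

$$L=\begin{cases}\frac12-\frac34(a-\theta),&\theta<a\le0.6,\\ 0.36,&0.6<a\le0.75,\\ 0.31,&0.75<a<0.9,\end{cases}\qquad M=\sigma_*-a-L.$$

In each range $aLM\ge r$. In the first, $aLM$ is a product of positive affine functions of $a$ and is therefore log-concave. It equals $r$ at $a=\theta$ and exceeds $0.295$ at $a=0.6$. In the other two ranges, $aLM$ increases because $a<M$. Its values at the left endpoints exceed $0.295$ and $0.294$.

If $c\ge L$, then (8) gives $abc>r$, contrary to Lemma 1. Hence $c<L$ and $b>M$. In the three ranges, $M/(3+2L)$ exceeds $1.367/4$, $1.218/3.72$, and $1.118/3.62$, respectively. The right side of (1) increases on $[0,1]$. Therefore

$$\frac b{3+2c}>0.308>\frac{0.8}{2.62}\ge\frac{2a-1}{1+2a^2},$$

and Lemma 2 gives

$$2W_2(h)>\frac{M^2E(a)}{3+2L}.\tag{9}$$

In the first range, put $\delta=a-\theta$. Then $M=\sqrt2-\delta/4$, and

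$$\frac{M^2}{3+2L}\ge\frac{2-\delta/\sqrt2}{4-3\delta/2}\ge\frac12.$$

The derivative of $E$ has the sign of $8a^2+22a-4$, which is positive for $a\ge\theta$. Thus $E(a)\ge E(\theta)=\theta^2=2r^2$, and the right side of (9) is at least $r^2$.

In each of the other two ranges, the logarithmic derivative of the right side of (9) is at most

$$-\frac2M+\frac{4a}{1+2a^2}\le-\frac2{1.37}+\sqrt2<0.$$

Its values at the right endpoints exceed

$$\frac{1.218^2}{3.72}\cdot\frac29>0.088\qquad\text{and}\qquad\frac{1.118^2}{3.62}\cdot\frac{2.62}{10.41}>0.0868.$$

Both numbers exceed $r^2$. Every range therefore contradicts $2W_2(h)<r^2$. $\square$

The theorem shows that every nonnegative schedule with $W_1(h)<(3-2\sqrt2)/4$ has a planar gap. The same lemmas also enlarge the neighborhood in [1].

**Corollary 7 (A larger cube).** *If $\|h-\bar h\|_\infty\le1/16$, then $W_2(h)>1.06\,W_1(h)$.*

*Proof.* On this cube,

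$$0.7375\le a\le0.8625,\qquad 1.4275\le b\le1.5525,\qquad 0.1675\le c\le0.2925.$$

Lemmas 2 and 3 both apply. The planar bound $\Psi=b^2E(a)/(3+2c)$ exceeds $0.12$. Every term of (2) other than $q_{\{1,2,3\}}$ is below $0.1$. The remaining ratio

$$\frac{\Psi}{q_{\{1,2,3\}}}=\frac{2+a^{-2}}{((2+a)^2+2)\,c^2(3+2c)}$$

decreases in $a$ and $c$, and exceeds $1.06$ at their upper endpoints. $\square$

## 5 Consecutive crossings

We now allow any horizon and keep the conventions of Section 3.1. Let $m_1,\dots,m_k$ be the sizes of the crossings, so that there are $k+1$ runs. Let $\ell_i$ be the sum of the steps inside run $i$, and assume $\ell_i>0$. In this section, $y_i$ and $\gamma_i$ denote the moduli of the last iterate of run $i$ and of its derivative. Put $y_0=0$ and

$$Z_i=\ell_i\gamma_i+y_{i-1}+y_i.$$

The next lemma improves the ratio $m_i/\ell_i$ when a trajectory returns to a half-line that it has already visited.

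**Lemma 8 (Damped crossings).** *We have $Z_1\le1$ and $f(x_N)\le Z_{k+1}^2/(4\ell_{k+1})$. For $1\le i\le k$,*

$$Z_{i+1}\le\frac{m_i}{\ell_i}\,Z_i.$$

*If $i\ge2$ and $m_{i-1}m_i<\ell_i\ell_{i+1}$, then*

$$Z_{i+1}\le\frac{m_i}{\ell_i+m_i}\,Z_i.\tag{10}$$

*Proof.* Let $\Delta_i\ge\ell_i\gamma_i$ be the distance traveled in run $i$. Then $Z_1\le \Delta_1+y_1=1$. Convexity and the arithmetic–geometric mean inequality give

$$f(x_N)\le\gamma_{k+1}y_{k+1}\le \frac{Z_{k+1}^2}{4\ell_{k+1}}.$$

Crossing $i$ travels the distance

$$m_i\gamma_i=y_i+y_{i+1}+\Delta_{i+1}\ge Z_{i+1}.\tag{11}$$

Since $\gamma_i\le Z_i/\ell_i$, the first recursion follows.

For (10), note that runs $i-1$ and $i+1$ lie on the same half-line. The steps of run $i+1$ that start at modulus less than $y_{i-1}$ form a final segment of that run. Write their sum as $s\ell_{i+1}$, with $0\le s\le1$. If $s>0$, then $y_{i-1}\ge y_{i+1}+s\ell_{i+1}\gamma_{i+1}$. Consequently

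$$y_{i-1}+y_i\ge sZ_{i+1},\tag{12}$$

and this also holds if $s=0$.

Every other step of run $i+1$ uses a derivative of modulus at least $\gamma_{i-1}$. By (11) at the preceding crossing, $\gamma_{i-1}\ge Z_i/m_{i-1}$. Hence the identity in (11) gives

$$m_i\gamma_i\ge sZ_{i+1}+(1-s)\frac{\ell_{i+1}}{m_{i-1}}Z_i.$$

Multiply by $\ell_i/m_i$ and add (12):

$$Z_i\ge s\left(1+\frac{\ell_i}{m_i}\right)Z_{i+1}+(1-s)\frac{\ell_i\ell_{i+1}}{m_{i-1}m_i}\,Z_i.$$

The last fraction exceeds one and $Z_i>0$, so $s>0$. Replacing that fraction by one and dividing by $s$ proves (10). $\square$

## 6 A polynomial gap on cubes of radius $1/4$

A *pattern* is an alternating list of positive numbers, called *rests* and *jumps*, that begins and ends with a rest. Its length is the sum of its entries. Put $\lambda=15/8$ and $u_n=\lambda^n/450$. For $n=0,1$, let $X_n$ and $Y_n$ be single rests of lengths $1035u_n$ and $900u_n$. For $n\ge2$, join two earlier patterns around a new jump:

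$$X_n=(X_{n-1},\ 227u_n,\ Y_{n-2}),\qquad Y_n=(X_{n-1},\ 92u_n,\ Y_{n-2}).\tag{13}$$

Since $1035u_{n-1}=552u_n$ and $900u_{n-2}=256u_n$, the lengths are $|X_n|=1035u_n$ and $|Y_n|=900u_n$ for all $n$. Every rest is less than $9/2$, and every jump exceeds $1/2$. The number of rests obeys the Fibonacci recursion and is at most $\varphi^n$.

For $N\ge11$, choose the largest $n$ with $11\varphi^n\le N$. In $X_n$, replace each rest by ten steps of size $3/4$ and each jump $m$ by one step of size $m-1/4$. This uses fewer than $N$ steps. Append steps of size $3/4$ to obtain a schedule $h^{(N)}$ of length $N$.

**Theorem 9 (A polynomial dimension gap).** *Let $p=\log(15/8)/\log\varphi$ and $N\ge11$.*

*(i) Every $h$ with $\|h-h^{(N)}\|_\infty\le1/4$ has positive entries and satisfies $W_{N,1}(h)\le5N^{-p}$.*

*(ii) There is an absolute constant $c_0>0$ such that*

$$V_{N,N+1}\ge c_0\,N^{p-p_{\rm sil}}\,V_{N,1},\qquad p-p_{\rm sil}>0.034.$$

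The proof requires a bound on the products arising from Lemma 8. A *selection* $S$ is a nonempty set of jumps in a pattern of length $T$. Let their sizes be $m_1,\dots,m_k$, in order. Deleting them leaves stretches of lengths $\ell_1,\dots,\ell_{k+1}$. Call jump $i$ *damped* if $i\ge2$ and $m_{i-1}m_i<\ell_i\ell_{i+1}$, and define

$$P(S)=\prod_{i\text{ undamped}}\frac{m_i}{\ell_i}\ \prod_{i\text{ damped}}\frac{m_i}{\ell_i+m_i},\qquad e(S)=\frac{\ell_{k+1}}T.$$

Set $P^*(S)=P(S)$ if $k\ge2$, and $P^*(S)=m_1/(\ell_1+m_1)$ if $k=1$. Thus $P^*\le P$.

**Lemma 10 (Products over selections).** *Every selection in $X_n$ satisfies*

$$P\le\min\left\{\tfrac5{12},\tfrac53e\right\},\qquad P^*\le\tfrac5{17}.\tag{14}$$

*Every selection in $Y_n$ satisfies*

$$P\le e,\qquad P^*\le\min\left\{\tfrac5{17},\tfrac35e\right\}.\tag{15}$$

*Proof.* We use induction on $n$. There are no selections when $n\le1$. For $n\ge2$, measure lengths in units of $u_n$. The three parts in (13) have lengths $552$, $g$, and $256$, where $g=227$ for $X_n$ and $g=92$ for $Y_n$. The total is $T=808+g$.

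Since $g<256$, induction shows that every jump is smaller than the part of its pattern to its right. We also record that

$$\frac g{552}\le\kappa\,\frac{256}T,\qquad\text{where }\kappa=\tfrac53\text{ for }X_n\text{ and }\kappa=\tfrac35\text{ for }Y_n.\tag{16}$$

Let $S_L$ and $S_R$ be the parts of $S$ in $X_{n-1}$ and $Y_{n-2}$. Lengthening a stretch decreases factors and preserves damping. Hence these parts, when nonempty, contribute at most $P(S_L)$ and $P(S_R)$ to $P(S)$. If $S_L$ is nonempty, let $\xi=552\,e(S_L)$ be its final stretch in $X_{n-1}$. By (14), for every $w\ge0$,

$$P(S_L)\le\frac5{12}\min\left\{1,\frac\xi{138}\right\}\le\frac{5(\xi+w)}{12(138+w)}.\tag{17}$$

*Case 1: $S=S_L$.* Here $e(S)=(\xi+g+256)/T\ge e(S_L)$, so (14) is inherited. For $Y_n$ we have $e(S)=(\xi+348)/900$. Taking $w=348$ in (17) gives

$$P(S)\le\frac{5(\xi+348)}{5832}\le e(S).$$

Moreover,

$$P^*(S)\le5\min\left\{\frac1{17},\frac\xi{1656}\right\}\le\frac{5(\xi+348)}{1656+17\cdot348}\le\frac{\xi+348}{1500}=\frac35e(S).$$

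This proves (15).

*Case 2: the middle jump is the last selected jump.* Here $e(S)=256/T$. If it is the only selected jump, then $P(S)=g/552$ and $P^*(S)=g/(552+g)$.

Otherwise it is damped, because the preceding selected jump is less than $\xi$ and $g<256$. Then (17) gives

$$P(S)\le P(S_L)\frac g{\xi+g}\le\frac{5g}{12(138+g)}.$$

The last expression equals $227/876$ for $X_n$ and $1/6$ for $Y_n$. In all these situations,

$$P(S)\le\frac g{552}<\frac5{12},\qquad P^*(S)\le\frac{227}{779}<\frac5{17}.$$

The remaining bounds follow from (16).

*Case 3: $S=S_R$.* The first denominator in $P(S_R)$ or $P^*(S_R)$ is at most $256$, and it increases by $552+g$. Both products are therefore multiplied by at most $256/T$. Since $e(S)=(256/T)\,e(S_R)$, we obtain

$$P(S)\le e(S)\le\frac{256}{900}<\frac5{17},\qquad P^*(S)\le\frac35e(S).$$

These imply both (14) and (15).

*Case 4: $S_R$ is nonempty and $S\ne S_R$.* Suppose first that $S_R$ is a single jump $m$, with stretches $\ell,\ell'$ in $Y_{n-2}$. We check that it is damped in $S$. If the middle jump is selected, (15) gives $m/\ell\le\ell'/256$, so $gm<\ell\ell'$. If it is not selected, the preceding selected jump is less than $\xi$, the intervening stretch exceeds $\xi$, and $m<\ell'$.

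Thus $S_R$ contributes at most $P^*(S_R)$, whatever its size. If the middle jump is not selected, the first denominator of $S_R$ also increases by $\xi+g$. It follows that $P(S)\le JP^*(S_R)$, where

$$J=\begin{cases}g/552,&\text{the middle jump is selected and }S_L=\varnothing,\\ gP(S_L)/\xi,&\text{the middle jump is selected and }S_L\ne\varnothing,\\ 256P(S_L)/(\xi+g+256),&\text{the middle jump is not selected.}\end{cases}$$

By (17), the second expression is at most $5g/1656$. The third is at most $1280/5832<460/1656$. Hence $J\le5g/1656<1$ in each case. Now (15) and (16) give

$$P(S)\le\frac5{17},\qquad P(S)\le\frac g{552}\,e(S_R)\le\kappa\,e(S).$$

This completes the induction. $\square$

*Proof of Theorem 9.* Let $h$ lie in the cube. Each rest is represented by ten steps in $[1/2,1]$, whose sum exceeds the rest by at least $1/2$. Each jump $m$ is represented by a step in $[m-1/2,m]$. In particular all steps are positive. The appended steps lie in $[1/2,1]$ and do not increase $f$, so we may omit them.

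Only jumps can be crossings. A stretch containing $j$ jumps contains $j+1$ rests, so the sum of its actual steps is at least its length in the pattern. Each actual crossing is at most its size in the pattern. Thus every jump that is damped in the pattern also satisfies the hypothesis of (10).

Put $T=|X_n|=2.3\lambda^n$. If there is no crossing, Lemma 8 gives $f(x_N)\le1/(4T)$. Otherwise let $S$ be the selection of crossings. Lemmas 8 and 10 give

$$f(x_N)\le\frac{P(S)^2}{4Te(S)}\le\frac5{12}\cdot\frac53\cdot\frac1{4T}<\frac1{4T}.$$

The choice of $n$ gives $\lambda^{n+1}=\varphi^{(n+1)p}>(N/11)^p$. Since $p<4/3$ and $11^{4/3}<24.5$,

$$W_{N,1}(h)\le\frac1{9.2\,\lambda^n}\le\frac{1.875\cdot24.5}{9.2}\,N^{-p}<5N^{-p}.$$

This proves (i).

Jeong and Hong [12, Theorem 1.1] proved that there is an absolute constant $c_1>0$ with

$$\sup_{d\ge1}W_{N,d}(h)\ge c_1N^{-p_{\rm sil}}\qquad\text{for every }N\ge1\text{ and }h\in\mathbf R^N.$$

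Any instance can be restricted to the affine space through $x_\star$ spanned by $x_0-x_\star$ and the $N$ gradients used. This preserves its trajectory and terminal error, and the space has dimension at most $N+1$. Hence $V_{N,N+1}\ge c_1N^{-p_{\rm sil}}$, and (ii) follows from (i) with $c_0=c_1/5$. $\square$

**Corollary 11 (Separable functions).** *Suppose $f\in\mathcal F_d$ is a sum of univariate functions in some orthonormal coordinates. For $N\ge11$, the schedule $h^{(N)}$ gives*

$$f(x_N)-f(x_\star)\le5N^{-p}\|x_0-x_\star\|^2.$$

*If $f$ is also $\mu$-strongly convex and $0<\varepsilon\le1/2$, a deterministic schedule reduces the squared distance to the minimizer by the factor $\varepsilon$ in $O(\mu^{-1/p}\log(1/\varepsilon))$ steps, where $1/p<0.766$.*

*Proof.* The coordinates evolve independently. Apply Theorem 9(i) to each coordinate and add the bounds. Strong convexity then gives

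$$\|x_N-x_\star\|^2\le10\mu^{-1}N^{-p}\|x_0-x_\star\|^2.$$

With $N=\max\{11,\lceil(20/\mu)^{1/p}\rceil\}$, each repetition of $h^{(N)}$ halves the squared distance. $\square$

## References

[1] L. Bell, *Three-step dimension gaps for gradient descent*, September 2026.

[2] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Mathematical Programming 145 (2014), 451–482.

[3] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Mathematical Programming 161 (2017), 307–345.

[4] A. Daccache, *Performance estimation of the gradient method with fixed arbitrary step sizes*, Master's thesis, Université catholique de Louvain, 2019.

[5] D. Eloi, *Worst-case functions for the gradient method with fixed variable step sizes*, Master's thesis, Université catholique de Louvain, 2022.

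[6] S. Das Gupta, B. P. G. Van Parys, and E. K. Ryu, *Branch-and-bound performance estimation programming: a unified methodology for constructing optimal optimization methods*, Mathematical Programming 204 (2024), 567–639.

[7] B. Grimmer, K. Shu, and A. L. Wang, *Composing optimized stepsize schedules for gradient descent*, Mathematics of Operations Research, 2025. arXiv:2410.16249.

[8] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging II: silver stepsize schedule for smooth convex optimization*, arXiv:2309.16530.

[9] J. Ma and Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418.

[10] M. Jung, H. Cho, and C. Yun, *Stronger lower bounds for (non-)anytime acceleration of gradient descent*, arXiv:2609.04032.

[11] Y. Ye and K. Liu, *Silver rate is (almost) optimal for gradient descent*, arXiv:2609.09152.

[12] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100.

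[13] J. M. Altschuler and P. A. Parrilo, *Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule*, arXiv:2412.05790.
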